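# Sharp Noise Tolerance of Nudging-Based Parameter Estimation at Large Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Nudging-based parameter estimation drives a copy of the model toward the data with a gain $\mu$ and minimizes the remaining mean-square mismatch. Ahmad, Biswas and Hoffman recently analyzed this estimator for the Lorenz–63 system, taking $\mu$ large in their theory and testing its robustness to noise numerically. We determine how much noise it tolerates.

Fix a non-equilibrium trajectory on the global attractor, an observation window, and a compact convex set of positive parameters with the true value in its interior. Let the gain be large, the relative noise bound $\epsilon$ small, and the synchronization delay at least a fixed multiple of $\log(\mu/\epsilon)$. If $x$ is observed, the worst-case parameter error has exact order $\min\{1,\epsilon+\mu\epsilon^2\}$. The same holds if any two components, or all three, are observed. If $y$ alone is observed, the order is $\epsilon$, uniformly in $\mu$. Thus additional observations can make the estimator worse by an unbounded factor.

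For $x$-observations and $\mu^{-1}\ll\epsilon\ll\mu^{-1/2}$, we find the exact leading constant and show that a square wave is asymptotically the worst noise. Independent Gaussian errors, held over sampling steps of order $1/\mu$, produce the same kind of bias. Integrating the mismatch in time before squaring it removes the term $\mu\epsilon^2$.

## 1 Introduction

Calibrating a chaotic model against partial measurements is difficult because an error in the unknown initial state soon hides the effect of the parameters. Nudging removes this obstacle. A feedback term forces the model to forget its initial state, and the mismatch that remains can be minimized over the parameters.

The feedback gain $\mu$ must be large enough for synchronization. A large gain also lets the model follow part of the measurement noise. If the fraction it follows depends on the parameters, the minimizer will adjust them to fit the noise. This paper measures that effect with matching upper and lower bounds.

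### 1.1 Related Work and Motivation

**Nudging-Based Parameter Estimation:** Fitting parameters by minimizing a synchronization error goes back at least to Parlitz, Junge and Kocarev [2]. Within the framework of Azouani, Olson and Titi [3], Biswas and Hudson [4] used such a cost to recover the Navier–Stokes viscosity. Related on-the-fly updates were developed in [5, 6].

**The Closest Results:** Ahmad, Biswas and Hoffman [1] study a time-delayed, time-averaged cost for all three Lorenz parameters. Their Theorem 7 bounds the post-transient cost at the true parameter by $O(\epsilon^2)$ under multiplicative noise of size $\epsilon$. For exact data, it also bounds the parameter error locally by $2/\alpha$ times the square root of the cost, where $\alpha$ is an assumed lower bound for the sensitivities. Combining these estimates can give at best an error bound of order $\epsilon/\alpha$. Since $\alpha=O(1/\mu)$ by Lemma 1 below, this is no better than $\mu\epsilon$.

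Newey and Whitehead [7] justify large-gain approximations of the sensitivities and the resulting gradient methods. Their setting has exact data and parameters that enter only the observed equations.

**Noise and High Gain:** State estimation by nudging with noisy data is analyzed in [8, 9], and the trade-off between tracking and sensitivity to noise in [10]. Wang, Carlson and Hoffmann [11] compare parameter recovery methods numerically under noise. Upper bounds on noise amplification are known for high-gain adaptive observers [12]. It is also classical that a misspecified noise model can bias a prediction-error method, and that filtering the residual changes the bias [13]. We know of no earlier matching bounds in $\mu$ and $\epsilon$ for the minimizer of the nudging cost.

**Motivation for the Large-Gain Regime:** The available theory requires large gains. At the chaotic parameters $(10,30,8/3)$ of [1], the sufficient condition in [1, Theorem 1], evaluated with the absorbing radius quoted there, requires $\mu>3\times10^4$. It therefore matters whether the tolerable noise level is of order $\mu^{-1}$, of order one, or in between.

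### 1.2 Contributions

All results concern a fixed window, a trajectory bounded on $\mathbb R$, large $\mu$, small $\epsilon$, and a sufficiently long delay. Section 2.1 gives the precise setting.

- For smooth systems satisfying contraction and nondegeneracy hypotheses, the worst-case error lies between $c\epsilon$ and $C\min\{1,\epsilon+\mu\epsilon^2\}$. The upper order is attained whenever the observed block of the Jacobian depends on the parameters to first order (Theorem 3).
- For Lorenz–63, the hypotheses hold on every non-equilibrium trajectory on the global attractor. Among the six sets of components containing $x$ or $y$, only $\{y\}$ gives error $O(\epsilon)$ uniformly in the gain. For the other five, the critical noise level is $\mu^{-1/2}$ (Theorem 6).
- For $x$-observations and $\mu^{-1}\ll\epsilon\ll\mu^{-1/2}$, we compute the direction and exact size of the worst bias (Theorem 9). We also treat sampled Gaussian noise (Theorem 10).
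- A modified cost has error $O(\epsilon)$ uniformly in the gain, so the loss comes from the cost functional (Proposition 4).

Section 2 develops the general theory, Section 3 applies it to Lorenz–63, and Section 4 discusses its scope. Two technical proofs are given in Appendix A.

## 2 Nudging-Augmented Estimation with Noisy Data

### 2.1 The Estimator and Its Worst-Case Error

Split the state as $X=(u,v)$, where $u\in\mathbb R^q$ is observed and $v$ is hidden or absent. Consider

$$\dot u=f(u,v;\theta),\qquad \dot v=g(u,v;\theta),$$

with $f,g$ smooth. The parameter lies in a compact convex set $\Theta\subset\mathbb R^p$, and the true value $\theta^*$ is an interior point. Let $X(t)$ be a solution for $\theta^*$ that is bounded on $\mathbb R$.

The data are $\mathcal O=u+\eta$. Following the multiplicative model of [1, Theorem 7(ii)], we call a measurable noise $\eta$ *admissible* at level $\epsilon\in(0,1]$ if $|\eta_j(t)|\le\epsilon|u_j(t)|$ for all $j$ and $t$. The nudged system is

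$$\dot{\tilde u}=f(\tilde u,\tilde v;\theta)+\mu(\mathcal O-\tilde u),\qquad \dot{\tilde v}=g(\tilde u,\tilde v;\theta). \tag{1}$$

We place the observation window at $[0,T]$ and start (1) at time $-\tau$ from an arbitrary fixed point $(\tilde u_0,\tilde v_0)$. Call this solution $\tilde X^\tau_\theta$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2([0,T],dt/T)$. The cost functional of [1] is

$$\mathcal C(\theta)=\|\mathcal O-\tilde u^\tau_\theta\|^2 .$$

**Definition 1.** The *worst-case error* $\mathcal E(\mu,\epsilon)$ is the supremum of $|\hat\theta-\theta^*|$ over all admissible noises and all minimizers $\hat\theta$ of $\mathcal C$ on $\Theta$.

Put $M=1+2\sup|u|+|\tilde u_0|$. Our first hypothesis is a standard drive–response condition; see [14] and [7, Lemma 2.1].

**(H1)** For some inner product on the hidden variables and some $\gamma>0$, we have $(g_v(a,b;\theta)e,e)\le-2\gamma(e,e)$ for all $|a|\le M$, all $b,e$, and all $\theta\in\Theta$.

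Then $\dot v=g(u(t),v;\theta)$ has a unique solution $v_\theta$ bounded on $\mathbb R$ (see Appendix A.1). Define

$$R_\theta=\dot u-f(u,v_\theta;\theta),\qquad S=D_\theta R_\theta\big|_{\theta^*},\qquad A_\theta=f_u(u,v_\theta;\theta).$$

These functions of time involve neither the gain nor the noise, and $R_{\theta^*}=0$.

**(H2)** $\|R_\theta\|>0$ for $\theta\in\Theta\setminus\{\theta^*\}$, and $\|Sh\|>0$ for $h\ne0$.

**(H3)** Each $u_j$ has finitely many zeros in $[0,T]$, and fewer than $p$ of the numbers $u_j(T)$ vanish.

Hypothesis (H3) is used only for lower bounds, because multiplicative noise vanishes where the signal does. Throughout, the delay satisfies

$$\tau\ge\frac4\gamma\log\frac\mu\epsilon . \tag{2}$$

The positive constants $c,C,\mu_0,\epsilon_0$ may depend on the system, the trajectory, $T$, $\Theta$ and the starting point. They never depend on $\mu,\epsilon,\eta$ or $\tau$.

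### 2.2 Expansion of the Cost Functional

Define

$$K\phi(t)=\int_0^\infty\mu e^{-\mu s}\phi(t-s)\,ds,\qquad \zeta=K\eta,\qquad w=K\zeta,\qquad \delta=(\epsilon+\mu^{-1})^{1/2}.$$

The filter $K$ does not increase the supremum norm and commutes with differentiation. It satisfies $\frac{d}{dt}K\phi=\mu(\phi-K\phi)$. Hence

$$|\zeta|+|w|\le C\epsilon,\qquad |\dot\zeta|+|\dot w|\le C\mu\epsilon. \tag{3}$$

Write $[\phi]_k$ for the $C^k(\Theta)$ norm, taken uniformly in time if $\phi$ depends on time. We use the standard interpolation inequality on a convex body,

$$[\phi]_1\le C[\phi]_0^{1/2}[\phi]_2^{1/2}. \tag{4}$$

**Lemma 1 (Estimates uniform in the gain).** *Assume (H1) and (2). For $\mu\ge\mu_0$ and admissible $\eta$, system (1) has solutions $\tilde X_\theta=(\tilde u_\theta,\tilde v_\theta)$ on $\mathbb R$ with $[\tilde X]_2\le C$. Set $r_\theta=\dot u-f(\tilde X_\theta;\theta)$ and $V_\theta=Kr_\theta$. Then:*

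*(i) $\tilde u_\theta=u+\zeta-\mu^{-1}V_\theta$, and hence $\mu(\mathcal O-\tilde u_\theta)=\dot\zeta+V_\theta$.*

*(ii) $[V]_2+[R]_2+[A]_2\le C$, and*

$$|\tilde X_\theta-(u,v_\theta)|\le C\delta^2,\qquad [V-R]_1\le C\delta,\qquad |V_{\theta^*}|\le C\epsilon.$$

*If $\eta=0$ for $t\le0$, then $\tilde X_{\theta^*}=X$ for $t\le0$.*

*(iii) $\mu^2\mathcal C(\theta)=\|\dot\zeta+V_\theta\|^2+E_0(\theta)$, with $[E_0]_1\le C\epsilon^2$.*

The proof is in Appendix A.1. Although $\dot\zeta$ can have size $\mu\epsilon$, it does not depend on $\theta$. Only its correlation with $V_\theta$ can move the minimizer, and the next result computes that correlation.

**Proposition 2 (The noise-induced term).** *Under the assumptions of Lemma 1,*

$$\mu^2\mathcal C(\theta)=\|\dot\zeta\|^2+\|V_\theta\|^2+2B(\theta)+E(\theta), \tag{5}$$

*where $B(\theta)=\big\langle\zeta,K\big(f_u(\tilde X_\theta;\theta)\dot\zeta\big)\big\rangle$ and*

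$$[E]_1\le C\epsilon,\qquad [B]_2\le C\mu\epsilon^2,\qquad \big[B-\langle\zeta,A\dot w\rangle\big]_1\le C\delta\mu\epsilon^2. \tag{6}$$

*Proof.* Evaluate $f$, $g$ and their derivatives at $(\tilde X_\theta;\theta)$. By Lemma 1(i), $\dot{\tilde u}_\theta=f+V_\theta+\dot\zeta$. Therefore

$$\dot r_\theta=b_\theta-f_u\dot\zeta,\qquad b_\theta=\ddot u-f_u(f+V_\theta)-f_vg,\qquad [b]_1\le C.$$

Since $\dot V_\theta=K\dot r_\theta$, integration by parts gives

$$\langle\dot\zeta,V_\theta\rangle=\frac1T\,\zeta\cdot V_\theta\Big|_0^T-\langle\zeta,Kb_\theta\rangle+B(\theta).$$

The first two terms are $O(\epsilon)$ in $C^1(\Theta)$. With Lemma 1(iii), this proves (5) and the bound on $E$.

By (3), both $B$ and $\langle\zeta,A\dot w\rangle$ are $O(\mu\epsilon^2)$ in $C^2(\Theta)$. Moreover, $|f_u-A_\theta|\le C\delta^2$, and $A_\theta$ is uniformly Lipschitz in time. Since $K\dot\zeta=\dot w$,

$$|K(f_u\dot\zeta)-A_\theta\dot w|\le C(\delta^2+\mu^{-1})\mu\epsilon\le C\delta^2\mu\epsilon .$$

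Thus $B-\langle\zeta,A\dot w\rangle$ is $O(\delta^2\mu\epsilon^2)$ in $C^0(\Theta)$. Inequality (4) gives the last bound in (6). ∎

### 2.3 Matching Upper and Lower Bounds

**Theorem 3 (Sharp noise law).** *Assume (H1)–(H3) and (2). For $\mu\ge\mu_0$ and $0<\epsilon\le\epsilon_0$, the following hold.*

*(i) $c\epsilon\le\mathcal E(\mu,\epsilon)\le C\min\{1,\epsilon+\mu\epsilon^2\}$.*

*(ii) If $D_\theta A_\theta(t)|_{\theta^*}\neq0$ for some $t\in[0,T]$, then $\mathcal E(\mu,\epsilon)\ge c\min\{1,\epsilon+\mu\epsilon^2\}$.*

*(iii) If $f_u$ depends only on $u$, then $\mathcal E(\mu,\epsilon)\le C\epsilon$.*

*Proof.* **Upper bounds.** Write $h=\theta-\theta^*$. By (H2), Taylor's formula near $\theta^*$, and compactness away from it, $\|R_\theta\|\ge c|h|$ on $\Theta$. Since $[V-R]_1\le C\delta$, for small $\delta$ we get

$$c|h|\le\|V_\theta-V_{\theta^*}\|\le C|h|. \tag{7}$$

Hence $\|V_\theta\|^2-\|V_{\theta^*}\|^2\ge c|h|^2-C\epsilon|h|$. Inserting $\mathcal C(\hat\theta)\le\mathcal C(\theta^*)$ into (5) yields

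$$|\hat\theta-\theta^*|\le C\Big(\epsilon+\sup_\Theta|\nabla B|\Big). \tag{8}$$

Together with (6) and the boundedness of $\Theta$, this gives the upper bound in (i).

In case (iii), $B$ depends on $\theta$ only through $\tilde u_\theta$, and $D_\theta\tilde u_\theta=-\mu^{-1}D_\theta V_\theta$. Thus $|\nabla B|\le C\epsilon^2$, which proves (iii).

For the lower bounds, note that $\partial\Theta$ is at a fixed positive distance from $\theta^*$. It therefore suffices to construct a noise for which every critical point of $\mathcal C$ is far from $\theta^*$.

**Lower bound in (i).** For $\chi\in C^1([0,T];\mathbb R^q)$ with $\chi(0)=0$, define

$$\mathcal L\chi=\dot\chi-f_u\chi-f_v\upsilon,\qquad \dot\upsilon=g_u\chi+g_v\upsilon,\quad \upsilon(0)=0,$$

with coefficients evaluated along the true trajectory. By (H3), there is $h_0\ne0$ such that $(Sh_0)_j(T)=0$ whenever $u_j(T)=0$. Put $\ell(\chi)=\langle\mathcal L\chi,Sh_0\rangle$.

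The equation $\mathcal L\chi=Sh_0$ is a solvable linear initial value problem, so $\ell\not\equiv0$ by (H2). Integration by parts and Fubini's theorem give

$$\ell(\chi)=T^{-1}\chi(T)\cdot(Sh_0)(T)+\langle\chi,m\rangle$$

for a continuous function $m$.

If $m\not\equiv0$, let $\chi$ be a small narrow bump in one component $j$, centered at an interior time where $u_jm_j\ne0$. If $m\equiv0$, then $(Sh_0)_j(T)\ne0$ for some $j$. For this $j$ we have $u_j(T)\neq0$, and we center the bump at $T$. In both cases $\chi\in C_c^\infty(0,\infty)$, $|\chi_j|\le|u_j|$, and $\ell(\chi)\ne0$.

Take $\eta=\epsilon\chi$ and let $\delta\to0$. Lemma 1 gives $(\tilde u_{\theta^*}-u)/\epsilon\to\chi$ uniformly. Grönwall's inequality then gives $(\tilde v_{\theta^*}-v)/\epsilon\to\upsilon$ on $[0,T]$. Both differences vanish for $t\le0$. Consequently $(\dot\zeta+V_{\theta^*})/\epsilon\to\mathcal L\chi$ uniformly on $[0,T]$.

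For $\Phi(\theta)=\|\dot\zeta+V_\theta\|^2$ it follows that

$$\nabla\Phi(\theta^*)\cdot h_0=2\epsilon\big(\ell(\chi)+o(1)\big).$$

Here $|\dot\zeta|\le C\epsilon$, so $[\Phi]_2\le C$. At a critical point of $\mathcal C$, Lemma 1(iii) gives $|\nabla\Phi|\le C\epsilon^2$. Every critical point is therefore at distance at least $c\epsilon$ from $\theta^*$.

**Proof of (ii).** Choose a direction $h_0$ and a time $t_0\in(0,T)$ at which $A'=D_\theta A_\theta|_{\theta^*}h_0$ and all the $u_j$ are nonzero. There is $a\in\mathbb C^q$ for which

$$Q(t)=\operatorname{Re}\big[(1+i)\,\bar a^{\top}A'(t)a\big]$$

is nonzero at $t_0$. Indeed, a real $a$ works unless $A'(t_0)$ is antisymmetric. In that case take $a=a_1+ia_2$ with $a_1^\top A'(t_0)a_2\ne0$.

Let $\chi$ be a scalar bump at $t_0$, so small and narrow that $\langle\chi^2,Q\rangle\ne0$ and

$$\eta(t)=\epsilon\chi(t)\operatorname{Re}(ae^{i\mu t})$$

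is admissible. Since $K(\chi e^{i\mu t})=\chi e^{i\mu t}/(1+i)+O(\mu^{-1})$ and $\dot w=\mu(\zeta-w)$,

$$\frac\zeta\epsilon=\chi\operatorname{Re}\frac{ae^{i\mu t}}{1+i}+O(\mu^{-1}),\qquad \frac{\dot w}{\mu\epsilon}=\chi\operatorname{Re}\frac{ae^{i\mu t}}{2}+O(\mu^{-1}).$$

By (6) and the Riemann–Lebesgue lemma,

$$\nabla B(\theta^*)\cdot h_0=\mu\epsilon^2\Big(\tfrac18\langle\chi^2,Q\rangle+o(1)\Big)\qquad(\delta\to0).$$

At a critical point $\theta=\theta^*+h$, formula (5) gives $|\nabla B(\theta)|\le C(\epsilon+|h|)$. Using $[B]_2\le C\mu\epsilon^2$, we obtain

$$c\mu\epsilon^2\le C\epsilon+C(1+\mu\epsilon^2)|h|.$$

This proves (ii) when $\mu\epsilon$ exceeds a sufficiently large constant. Otherwise $\epsilon+\mu\epsilon^2\le C\epsilon$, and (ii) follows from (i). ∎

The term $\mu\epsilon^2$ can be avoided with the same data and the same nudged system. The following remedy is an instance of residual filtering [13]. Write $\mathcal I\phi(t)=\int_0^t\phi$.

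**Proposition 4 (A cost that is robust uniformly in the gain).** *Assume (H1), (H2) and (2). For $\mu\ge\mu_0$, $\epsilon\le\epsilon_0$ and admissible noise, every minimizer on $\Theta$ of $\|\mathcal I(\mathcal O-\tilde u^\tau_\theta)\|^2$ lies within $C\epsilon$ of $\theta^*$.*

*Proof.* By Lemma 1(i), (2), (3) and estimate (15) in Appendix A.1,

$$\mu\,\mathcal I(\mathcal O-\tilde u_\theta^\tau)=\mathcal IV_\theta+O(\epsilon).$$

Since $\mathcal I$ is bounded and injective, the proof of (7) gives $\|\mathcal I(V_\theta-V_{\theta^*})\|\ge c|\theta-\theta^*|$. Thus $\mu\|\mathcal I(\mathcal O-\tilde u^\tau_\theta)\|$ is at least $c|\theta-\theta^*|-C\epsilon$, while at $\theta^*$ it is at most $C\epsilon$. ∎

## 3 The Lorenz'63 System

We now consider

$$\dot x=\sigma(y-x),\qquad \dot y=x(\rho-z)-y,\qquad \dot z=xy-\beta z, \tag{9}$$

with $\theta=(\sigma,\rho,\beta)$ and $\Theta\subset(0,\infty)^3$. Throughout this section, $X=(x,y,z)$ is a non-equilibrium trajectory on the global attractor, that is, a nonconstant solution bounded on $\mathbb R$. This is the class used in [1, Theorem 4]. No chaos assumption is made, and $T>0$ is arbitrary.

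### 3.1 Dependence on the Observed Components

**Lemma 5 (Verification of the hypotheses).** *If $u$ is any set of components containing $x$ or $y$, then (H1)–(H3) hold.*

The proof is in Appendix A.2.

**Theorem 6 (Classification of the observation schemes).** *Let $\mu\ge\mu_0$ and $0<\epsilon\le\epsilon_0$, and assume (2). Then*

$$\mathcal E(\mu,\epsilon)\asymp\begin{cases}\epsilon, & u=y,\\[2pt] \min\{1,\epsilon+\mu\epsilon^2\}, & u=x,\ (x,y),\ (x,z),\ (y,z)\ \text{or}\ (x,y,z).\end{cases}$$

*Proof.* The diagonal entries of the Jacobian of (9) are $-\sigma,-1,-\beta$. If $u=y$, then $f_u=-1$, and parts (i) and (iii) of Theorem 3 apply. In the other five cases, $A_\theta$ has an entry $-\sigma$ or $-\beta$, and parts (i) and (ii) apply. ∎

**Remark 1 (Two thresholds).** For the five fragile schemes, the worst-case error is comparable to the noise exactly when $\epsilon\lesssim\mu^{-1}$. It tends to zero exactly when $\mu\epsilon^2\to0$. At fixed small $\epsilon$ and $\mu\ge\epsilon^{-2}$, observing the full state is worse than observing $y$ alone by a factor of order $1/\epsilon$.

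### 3.2 The Exact Bias for $x$-Observations

Let $u=x$. Define

$$\kappa=\mu^{-1}\|\dot w\|^2,\qquad G_{ij}=\langle Se_i,Se_j\rangle,\qquad \sigma_{\max}=\max_\Theta\sigma,$$

where $e_1,e_2,e_3$ is the standard basis. The matrix $G$ is positive definite by Lemma 5. The next result shows that the part of the error exceeding order $\epsilon$ is governed by the single number $\kappa$.

**Proposition 7 (Direction of the bias).** *Under the assumptions of Theorem 6, every minimizer satisfies*

$$\hat\theta-\theta^*=\kappa\,G^{-1}e_1+O(\epsilon+\delta\kappa+\kappa^2),\qquad \kappa\,(\sigma_{\max}-\hat\sigma)\le C. \tag{10}$$

*Proof.* Here $f_u=-\sigma$, so $B=-\sigma\langle\zeta,\dot w\rangle$. Since $\zeta=w+\dot w/\mu$, we have $\langle\zeta,\dot w\rangle=\kappa+O(\epsilon^2)$. Thus (5) becomes

$$\mu^2\mathcal C(\theta)=\|\dot\zeta\|^2+\|V_\theta\|^2-2\kappa\sigma+E_1(\theta),\qquad [E_1]_1\le C\epsilon. \tag{11}$$

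Comparing $\hat\theta$ with a point where $\sigma=\sigma_{\max}$ gives the second assertion.

The first assertion is trivial when $\kappa$ is bounded away from zero. Otherwise (8) gives $|h|\le C(\epsilon+\kappa)$ for $h=\hat\theta-\theta^*$, so $\hat\theta$ is interior. Differentiating (11) gives

$$\langle V_{\hat\theta},D_\theta V_{\hat\theta}\rangle=\kappa e_1+O(\epsilon).$$

By Lemma 1(ii),

$$V_{\hat\theta}=Sh+O(\epsilon+\delta|h|+|h|^2),\qquad D_\theta V_{\hat\theta}=S+O(\delta+|h|).$$

Hence $Gh=\kappa e_1+O(\epsilon+\delta\kappa+\kappa^2)$. ∎

It remains to maximize $\kappa$. Write $\eta(t)=\epsilon x(t)\xi(\mu t)$, and put

$$\Xi(s)=\int_0^\infty k(s')\,\xi(s-s')\,ds',\qquad k(s)=(1-s)e^{-s}.$$

We have $\dot w(t)=\mu\int_0^\infty k(s)\eta(t-s/\mu)\,ds$. Since $x$ is bounded and Lipschitz,

$$\frac{\kappa}{\mu\epsilon^2}=\frac1T\int_0^Tx(t)^2\,\Xi(\mu t)^2\,dt+O\big(\mu^{-1}\sup|\xi|^2\big). \tag{12}$$

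Define

$$\psi(L)=\frac{\sinh L-L}{L(1+\cosh L)},\qquad c_*=\max_{L>0}\psi(L),$$

and let $L_*$ be a maximizer. Numerically, $c_*\approx0.2129$ and $L_*\approx3.28$.

The next proof cuts a profile at its turning points. This device is familiar from the study of periodic minimizers of second-order variational problems [15, 16].

**Lemma 8 (The worst bounded input).** *If $|\xi|\le1$, then $\int_J\Xi^2\le c_*|J|+C$ for every bounded interval $J$, with $C$ absolute. For $\xi(s)=\operatorname{sgn}\sin(\pi s/L)$, the mean of $\Xi^2$ is $\psi(L)$.*

*Proof.* Put $\omega_n=n\pi/L$, and let $\sum'$ run over odd $n\ge1$. Differentiating the classical identity

$$\sum\nolimits'\frac1{m^2+\omega_n^2}=\frac L{4m}\tanh\frac{mL}2$$

at $m=1$ gives

$$\frac8{L^2}\sum\nolimits'\frac1{(1+\omega_n^2)^2}=\psi(L). \tag{13}$$

The kernel $k$ has transfer function $i\omega/(1+i\omega)^2$. The square wave has amplitudes $4/(n\pi)$ at the odd frequencies $\omega_n$. Parseval's identity and (13) therefore prove the second assertion.

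For the first, replace $\xi$ by the periodic extension of $\xi|_J$. At distance $s$ from the left end of $J$, this changes $\Xi$ by at most $2\int_s^\infty|k|$. It therefore changes $\int_J\Xi^2$ by at most an absolute constant.

On the resulting circle, let $\phi\in H^3\subset C^2$ solve $(1-\partial_s^2)^2\phi=-\xi'$. Parseval's identity gives

$$\int\Xi^2=\int\xi\phi'=\int\big(\phi^2+2\phi'^2+\phi''^2\big).$$

Taking twice the middle expression minus the last, we get

$$\int\Xi^2\le\int\big(2|\phi'|-\phi^2-2\phi'^2-\phi''^2\big). \tag{14}$$

The integrand is nonpositive on the nonempty set $\{\phi'=0\}$. Identify a component of its complement with $(0,L)$, and expand $\phi=\sum_{n\ge0}a_n\cos\omega_ns$ there. Since $\phi'$ vanishes at both ends, the series may be differentiated twice in $L^2$. Since $\phi$ is monotone there,

$$\int_0^L|\phi'|=|\phi(L)-\phi(0)|\le2\sum\nolimits'|a_n|.$$

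This component therefore contributes at most

$$\sum\nolimits'\Big(4|a_n|-\frac L2(1+\omega_n^2)^2a_n^2\Big)\le\frac8L\sum\nolimits'\frac1{(1+\omega_n^2)^2}=L\psi(L)\le c_*L$$

to (14). Summing over the components completes the proof. ∎

**Theorem 9 (Exact worst-case error).** *Let $x$ be observed and assume (2).*

*(i) If $\mu\epsilon\to\infty$ and $\mu\epsilon^2\to0$, then*

$$\mathcal E(\mu,\epsilon)=(c_*+o(1))\,\|x\|^2\,|G^{-1}e_1|\;\mu\epsilon^2 .$$

*This is attained asymptotically by $\eta(t)=\epsilon x(t)\operatorname{sgn}\sin(\pi\mu t/L_*)$.*

*(ii) If $\epsilon\le\epsilon_0$ and $\mu\epsilon^2\to\infty$, the same noise forces $\hat\sigma\to\sigma_{\max}$.*

*Proof.* In (12), approximate $x^2$ from above by step functions and apply Lemma 8 on each step. This gives $\kappa\le(c_*+o(1))\|x\|^2\mu\epsilon^2$ as $\mu\to\infty$, uniformly over admissible noises. For the stated square wave, periodic averaging gives asymptotic equality. Both parts now follow from (10). ∎

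**Remark 2 (Sign of the bias).** Since $Se_1=x-y$, we have $(G^{-1})_{11}\ge1/G_{11}=\|y-x\|^{-2}$. The leading term in (10) thus overestimates $\sigma$ by at least $\kappa/\|y-x\|^2$. It is unchanged when $\eta$ is replaced by $-\eta$, so it does not cancel when estimates from symmetric noise are averaged.

### 3.3 Sampled Gaussian Noise

The bias does not require an adversary. Take independent Gaussian relative errors, as in the experiments of [1], and hold each over one sampling step:

$$\mathcal O(t)=x(t)(1+\epsilon\xi_j)\quad\text{for } j\Delta\le t<(j+1)\Delta,\qquad \xi_j\sim\mathcal N(0,1).$$

We take $\Delta=\nu/\mu$ with $\nu>0$ fixed, so that the sampling resolves the feedback time scale.

**Theorem 10 (Bias under Gaussian noise).** *Let $\mu\to\infty$, with $\epsilon\log\mu\to0$ and $\mu\epsilon/\log\mu\to\infty$. Assume (2) and $\tau\le\mu$. The following limits hold in probability.*

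*(i) If $\mu\epsilon^2\to0$, then*

$$\frac{\hat\theta-\theta^*}{\mu\epsilon^2}\longrightarrow\frac{1-(1+\nu)e^{-\nu}}{2\nu}\,\|x\|^2\,G^{-1}e_1 .$$

*(ii) If $\mu\epsilon^2\to\infty$, then $\hat\sigma\to\sigma_{\max}$.*

*(iii) If $y$ is observed instead, with the same noise model, then $\hat\theta\to\theta^*$.*

*Proof.* The cost uses only the noise on $[-\tau,T]$, so we set the noise to zero elsewhere. This involves $O(\mu^2)$ variables $\xi_j$. With probability tending to one, all have modulus at most $\log\mu$. The noise is then admissible at level $\epsilon\log\mu$, and (2) also holds at that level. Theorem 6 gives (iii).

For (i) and (ii), the error term in (12) is $O(\mu^{-1}\log^2\mu)$ on this event. Restoring the noise before $-\tau$ changes $\Xi$ on $[0,\mu T]$ by $O(e^{-\mu\tau/2})$ in $L^2(\mathbb P)$. We may therefore compute the limit of (12) with the full sequence $(\xi_j)$.

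Then $\Xi$ is a centered Gaussian process with $\nu$-periodic variance and exponentially decaying covariance. The autocorrelation of $k$ is $\frac14(1-|s|)e^{-|s|}$, and the covariance of $\xi$, averaged over a period, is $(1-|s|/\nu)_+$. The mean variance of $\Xi$ is thus

$$\frac12\int_0^\nu(1-s)e^{-s}\Big(1-\frac s\nu\Big)ds=\frac{1-(1+\nu)e^{-\nu}}{2\nu}.$$

Because $\operatorname{Cov}(\Xi(s)^2,\Xi(s')^2)=2\operatorname{Cov}(\Xi(s),\Xi(s'))^2$, the integral in (12) has variance $O(1/\mu)$. Hence $\kappa/(\mu\epsilon^2)$ converges in probability to $\|x\|^2$ times this mean.

Now apply (10) at level $\epsilon\log\mu$, noting that $\epsilon\log\mu=o(\mu\epsilon^2)$. ∎

For example, take $\epsilon=\mu^{-1/3}$. The noise tends to zero and the number of samples tends to infinity. The estimate from $y$ converges to the truth, while the estimate of $\sigma$ from $x$ converges to the largest value that $\Theta$ allows.

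## 4 Discussion

These results determine, at large gain and on a fixed window, how far the noise estimate of [1] can be improved for its own cost functional. For $x$-observations, the conditional local bound of order $\mu\epsilon$ can be replaced by a bound of order $\epsilon+\mu\epsilon^2$ for global minimizers. This holds on every non-equilibrium trajectory on the global attractor. Apart from the trivial bound given by the diameter of $\Theta$, no further improvement in order is possible.

Formula (11) explains the mechanism. A parameter error $h$ raises the cost by order $|h|^2/\mu^2$. Increasing $\sigma$ lets the nudged variable follow fast noise slightly better, which can lower the cost by order $\epsilon^2|h|/\mu$. The two effects balance at $|h|\asymp\mu\epsilon^2$. The damping of $y$ is the known constant $1$, so this gain is unavailable when only $y$ is observed.

The thresholds $\mu_0,\epsilon_0$ and the constants in Theorem 6 depend on the trajectory and the window, and we have not evaluated them. The theorems therefore make no prediction about the particular tables in [1]. They also do not cover observation of $z$ alone, trajectories off the global attractor, or the post-transient cost defined by a limit superior over windows.

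**Future directions:** In viscosity recovery for the Navier–Stokes equations [4], the unknown multiplies the observed block of the linearization. This suggests that Theorem 3(ii) has an infinite-dimensional counterpart. It would also be useful to determine the best gain when noise and model error are both present.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

After a linear change of the hidden variables, the inner product in (H1) is Euclidean. For $|a|\le M$, we have $b\cdot g(a,b;\theta)\le-2\gamma|b|^2+C|b|$. Choose $M'$ so large that this is negative at $|b|=M'$, and that

$$\mathcal K=\{(a,b):|a|\le M,\ |b|\le M'\}$$

contains the starting point and the true trajectory. Since $|\mathcal O|\le M-1$, the set $\mathcal K$ is forward invariant for (1) once $\mu>\sup_{\mathcal K\times\Theta}|f|$.

On this convex set, the quadratic form of the Jacobian of (1) at a vector $(e,e')$ is at most

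$$(C-\mu)|e|^2+C|e||e'|-2\gamma|e'|^2\le-\gamma(|e|^2+|e'|^2)\qquad(\mu\ge\mu_0).$$

Solutions in $\mathcal K$ therefore contract at rate $\gamma$.

Each $\theta$-derivative of $\tilde X_\theta^\tau$ solves a linear equation with this Jacobian and zero initial data. Its forcing is built from lower-order derivatives and does not contain $\mu$. By induction, $[\tilde X^\tau]_3\le C$. Contraction and the Arzelà–Ascoli theorem show that, as $\tau\to\infty$, these solutions converge to a solution $\tilde X_\theta$ on $\mathbb R$ with $[\tilde X]_2\le C$. By contraction and (4),

$$\|\tilde X^\tau(t)-\tilde X(t)\|_{C^1(\Theta)}\le Ce^{-\gamma\tau/2}\qquad(t\ge0). \tag{15}$$

The same construction gives $v_\theta$, bounded in $C^2(\Theta)$ uniformly in time, and (H1) gives its uniqueness. The $C^2$ bounds in (ii) follow. Contraction also gives the last statement of (ii).

The bounded function $d=\tilde u_\theta-u$ satisfies $\dot d=-r_\theta+\mu(\eta-d)$. Thus $d=K\eta-\mu^{-1}Kr_\theta$, which proves (i) and shows that $|d|\le C\delta^2$.

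By (H1), $\sup|\tilde v_\theta-v_\theta|\le C\sup|d|$. Hence $|r_\theta-R_\theta|\le C\delta^2$. Since $R_\theta$ is uniformly Lipschitz in time, $[V-R]_0\le C\delta^2$. Inequality (4) gives $[V-R]_1\le C\delta$.

At $\theta^*$ we have $\sup|r_{\theta^*}|\le C\sup|d|$. Part (i) then gives $\sup|d|\le C\epsilon+C\mu^{-1}\sup|d|$. For large $\mu$ this implies $\sup|d|\le C\epsilon$, and so $|V_{\theta^*}|\le C\epsilon$.

Finally, (iii) follows from (i) and (15), because $\mu^2e^{-\gamma\tau/2}\le\epsilon^2$ by (2). ∎

### A.2 Proof of Lemma 5

In this proof, $(\sigma,\rho,\beta)$ denotes the true parameter.

**Verification of (H1).** If $x$ is observed, $g_v$ is a principal submatrix of the first matrix below. If $y$ is observed, it is a principal submatrix of the second:

$$\begin{pmatrix}-1&-x\\ x&-\beta\end{pmatrix},\qquad\begin{pmatrix}-\sigma&0\\ y&-\beta\end{pmatrix}.$$

The same holds with any trial parameter in place of the true one. The Euclidean norm works for the first matrix. For the second, use the quadratic form $\Lambda a^2+b^2$ with $\Lambda$ large in terms of $M$ and $\Theta$.

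**Verification of (H3).** The trajectory is real analytic, and none of its components is constant. Indeed, if $x$ is constant, then so is $y=x$. If $y$ is constant, boundedness on $\mathbb R$ forces first $x$ and then $z$ to be constant. For $z$ we use [1, Lemma 1]: when $\sigma,\beta>0$ and $\rho\ne0$, the $z$-component of a non-equilibrium solution is not constant on any open interval.

Each component therefore has isolated zeros. At most two components vanish at $T$, because the origin is an equilibrium.

**Verification of (H2).** Suppose $R_{\theta'}=0$ on $[0,T]$. By analyticity it vanishes on $\mathbb R$, so $X'=(u,v_{\theta'})$ is a bounded solution of (9) with parameter $\theta'$. Then $d=X'-X$ and $h=\theta'-\theta^*$ satisfy

$$\begin{aligned}\dot d_1&=\sigma'(d_2-d_1)+h_\sigma(y-x),\\ \dot d_2&=(\rho'-z')d_1+x(h_\rho-d_3)-d_2,\\ \dot d_3&=y'd_1+xd_2-\beta'd_3-h_\beta z.\end{aligned} \tag{16}$$

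If instead $Sh=0$ on $[0,T]$, then $d=D_\theta(u,v_\theta)|_{\theta^*}h$ solves (16) with $X'=X$ and $\theta'=\theta^*$.

In both situations $d$ is bounded and analytic on $\mathbb R$. Moreover, either $d_1\equiv0$, or $d_2\equiv0$ and $y'=y$. We regard (16) as a linear system in $(d,h)$ and show that these conditions force $h=0$.

*Step 1: It suffices to show that $h_\sigma=0$.* If $h_\sigma=0$, the first equation and boundedness give $d_1=d_2=0$. The second gives $d_3=h_\rho$, and the third gives $\beta'h_\rho+h_\beta z=0$. Since $z$ is nonconstant, $h=0$.

*Step 2: The case $d_1\equiv0$.* Suppose $h_\sigma\ne0$, and scale $(d,h)$ so that $h_\sigma=\sigma\sigma'$. On an interval where $x\ne0$, put $P=\dot x/x$ and $s=x^2$. The function $P$ is nonconstant, since otherwise $x$ would be an exponential bounded on $\mathbb R$, hence constant. Equations (9) give $\dot s=2Ps$ and

$$\sigma z=\sigma(\rho-1)-\dot P-P^2-(\sigma+1)P,\qquad \sigma(\dot z+\beta z)=(P+\sigma)s. \tag{17}$$

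Eliminating $z$ yields

$$\ddot P+(2P+\sigma+1+\beta)\dot P+\beta P^2+\beta(\sigma+1)P+(P+\sigma)s=\beta\sigma(\rho-1). \tag{18}$$

The first two equations of (16) give $d_2=-\dot x$ and $d_3=h_\rho+\sigma(\rho-1-z-P)$. The third becomes

$$\sigma(s+\dot P)=(\sigma\beta+h_\beta)z+\beta'd_3.$$

By (17), there are real constants $c_0,c_1,c_2$ with

$$s+(1+c_2)\dot P+c_2P^2+c_1P+c_0=0. \tag{19}$$

We claim that $s=Y(P)$ for a polynomial $Y$ of degree $m\in\{1,2\}$, and that $\dot P=Z(P)$ for a rational function $Z$ satisfying

$$Y_P\,Z=2PY. \tag{20}$$

If $c_2=-1$, this follows from (19), and $Y$ is a monic quadratic.

Otherwise put $\alpha=1/(1+c_2)$. Then $\dot P=Q(P)-\alpha s$, where $Q$ is a polynomial of degree at most two with $P^2$-coefficient $\alpha-1$. Substitution in (18) gives $N_1(P)s+N_3(P)=0$, with polynomials

$$N_1=(1-2\alpha-2\alpha^2)P+\text{const},\qquad N_3=-2\alpha(1-\alpha)P^3+\text{lower terms}.$$

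If $N_1$ were the zero polynomial, $N_3$ would be too. The two displayed coefficients cannot both vanish, so $N_1\not\equiv0$. Thus $Y=-N_3/N_1$ and $Z=Q-\alpha Y$ satisfy (20).

A pole of $Y$ would produce a triple pole on the left of (20) and at most a simple pole on the right. Hence $Y$ and $Z$ are polynomials. By (20), $Y$ is nonconstant and $Z$ has degree two. Since $\alpha Y=Q-Z$, the claim follows.

In either case, $Z\sim(2/m)P^2$ at infinity, and (18) is an identity of rational functions of $P$. Its $P^3$-coefficient is

$$\frac8{m^2}+\frac4m+Y_2=0,$$

where $Y_2$ is the $P^2$-coefficient of $Y$. Thus $m=2$ and $Y_2=-4$. This excludes $c_2=-1$, so $Z$ is a polynomial.

Since $Y$ takes positive values, its roots are distinct. By (20), the root of $Y_P$ must then be $0$. Therefore $Y=4(\omega^2-P^2)$ and $Z=P^2-\omega^2$ for some $\omega$. The odd part of (18) now reads $\beta(\sigma+1)P=0$, a contradiction.

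*Step 3: The case $d_2\equiv0$, $y'=y$.* Suppose $h_\sigma\ne0$. We use a rescaling argument in the manner of Zalcman [17], with the usual weights for complex singularities of the Lorenz system [18].

Let $D=\{|t|<\varrho\}$ be the disc of convergence of the Taylor series of $y$ at $0$. Given $y$, the functions $x,z,x',z',d_1,d_3$ solve successive linear equations. They therefore extend holomorphically to $D$, and (9) and (16) remain valid there.

There are a constant $c>0$ and closed discs in $D$, with centers $a_n$ and radii $l_n$, such that

$$|y(a_n)|\to\infty,\qquad l_n^2|y(a_n)|\ge4c^2.$$

If $\varrho=\infty$, this follows from Liouville's theorem with $l_n=1$. If $\varrho<\infty$ and no such discs exist, then $y=o(l^{-2})$ uniformly as $l=\varrho-|t|\to0$. Integration along radii gives $x=o(l^{-1})$ and $z=o(l^{-2})$. The function $s\mapsto(lx,l^2y,l^2z)(t+ls)$ then solves a quadratic system with bounded coefficients, no constant term, and initial data tending to zero. For small $l$ it extends to $|s|<2$. Thus $y$ extends across every point of $\partial D$, which is impossible.

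Let $t_n$ maximize $(l_n-|t-a_n|)^2|y(t)|$ on the $n$th disc, and put $\lambda_n=|y(t_n)|^{-1/2}$. Then $\lambda_n\to0$, and $|y|\le4\lambda_n^{-2}$ on $|t-t_n|\le c\lambda_n$. For $|s|<c$, define

$$(x_n,y_n,z_n)(s)=(\lambda_nx,\lambda_n^2y,\lambda_n^2z)(t_n+\lambda_ns).$$

These functions satisfy

$$\dot x_n=\sigma(y_n-\lambda_nx_n),\qquad \dot y_n+\lambda_ny_n=x_n(\lambda_n^2\rho-z_n),\qquad \dot z_n=x_ny_n-\beta\lambda_nz_n. \tag{21}$$

All limits below are locally uniform and taken along subsequences. By Montel's theorem, $y_n\to y_\infty$ with $|y_\infty(0)|=1$. Hence $W(s)=\int_0^sy_\infty$ is nonconstant.

The numbers $x_n(0)$ are bounded. Otherwise the first equation of (21) gives $x_n/x_n(0)\to1$, and the second gives $z_n\to0$. Then $\dot z_n\to0$, which contradicts the third equation at $s=0$. Consequently,

$$x_n\to x_\infty=\sigma W+\text{const}.$$

The second equation bounds $z_n$ at a point where $x_\infty\ne0$. The third then shows that $z_n$ converges to a quadratic polynomial in $W$ with leading coefficient $\sigma/2$. The same argument applies to $X'$, so the rescaled $z'$ converges to a quadratic $z'_\infty$ in $W$ with leading coefficient $\sigma'/2$.

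Finally, put

$$\Lambda_n=|h_\sigma|+\lambda_n|d_1(t_n)|+\lambda_n^2|d_3(t_n)|\ge|h_\sigma|>0.$$

The first and third equations of (16) give

$$\frac{\lambda_nd_1(t_n+\lambda_ns)}{\Lambda_n}\to b_0W+b_1,\qquad \frac{\lambda_n^2d_3(t_n+\lambda_ns)}{\Lambda_n}\to\frac{b_0}2W^2+b_1W+b_2,$$

where $b_0=\lim h_\sigma/\Lambda_n$ and $|b_0|+|b_1|+|b_2|=1$. The second equation of (16) gives

$$(b_0W+b_1)\,z'_\infty+x_\infty\Big(\frac{b_0}2W^2+b_1W+b_2\Big)=0.$$

This is a polynomial identity in $W$. The coefficients of $W^3$, $W^2$ and $W$ give, in turn,

$$b_0(\sigma+\sigma')=0,\qquad b_1(\sigma+\sigma'/2)=0,\qquad b_2\sigma=0.$$

Thus $b_0=b_1=b_2=0$, a contradiction. ∎
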